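# The Multivariate Square-Root Lasso Filters Dependent Errors: Frobenius Norm Bounds for Any Number of Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove nonasymptotic Frobenius norm error bounds for the multivariate square-root lasso, the penalized regression estimator whose loss is the nuclear norm of the residuals. The available bounds allow no more responses than observations, grow with the largest error eigenvalue, and involve two curvature constants which, as we show, equal zero. Our bounds rest on restricted eigenvalues and on a sample size condition that cannot be weakened in general. They cover every decomposable penalty and every error covariance, singular or not, and with the lasso penalty they allow many more responses than observations. They also show that the estimator removes strong directions of the noise by itself. For sufficiently sparse coefficients and errors from a factor model with incoherent loadings, it attains the minimax rate set by the idiosyncratic variance, however strong the factors are. No method that treats the responses separately can do so.

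**Keywords:** pivotal estimation, multivariate response linear regression, restricted eigenvalue, factor model

## 1. Introduction

When $q$ responses are regressed on the same $p$ predictors, their errors are often strongly dependent, and a good estimator should profit from this. We consider the model
$$Y=X\beta_*+E, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ is nonrandom, $p\ge2$, $\beta_*\in\mathbb R^{p\times q}$ is unknown, and $E\in\mathbb R^{n\times q}$ is the error matrix. When the rows of $E$ have a common covariance, we call it $\Sigma_*$.

Penalized least squares ignores $\Sigma_*$. Joint penalized likelihood (Rothman et al., 2010) estimates it, at the price of a nonconvex problem. A convex alternative, due to van de Geer and Stucky (2016), is the multivariate square-root lasso
$$\hat\beta\in\operatorname*{arg\,min}_{\beta\in\mathbb R^{p\times q}}\Big\{\frac1{\sqrt n}\|Y-X\beta\|_*+\lambda g(\beta)\Big\}. \tag{2}$$
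Here $\|\cdot\|_*$ is the nuclear norm, $\lambda>0$, and $g$ is a norm. The main examples of $g$ are the lasso penalty $\|\beta\|_1=\sum_{j,k}|\beta_{jk}|$, the group lasso penalty $\|\beta\|_{1,2}=\sum_j\|\beta_{j\cdot}\|_2$, and $\|\beta\|_*$.

The closest earlier work is Molstad (2022). He showed that the tuning of (2) is pivotal with respect to $\Sigma_*$, and he stated Frobenius norm bounds for decomposable $g$ in his Theorems 3 and 5. These bounds assume a curvature property of the loss, and they require $q\le n$, a restriction whose removal he posed as a problem. They also deteriorate as the errors become more correlated, although his simulations show the estimator improving. Massias et al. (2020) proved sup-norm bounds for the group lasso penalty with independent errors. They assume that the fitted residual matrix has full rank and bounded spectral norm. The recent algorithmic work of Kim et al. (2027) still relies on that theory.

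In this article, we make three contributions. First, we prove the missing curvature property from the restricted eigenvalue condition (Theorem 4), with no assumption on the rank of the errors or residuals. Second, for every decomposable penalty, we show that the noise level may be measured after a linear filtering of the responses, although the estimator does not know the filter (Theorem 6). This yields minimax rates in factor models, including when $q\gg n$ (Corollary 7). Third, we show that our sample size condition is necessary in general, and we find the exact threshold for the nuclear norm penalty (Section 3.4).

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|A\|$, $\|A\|_F$, $\|A\|_\infty$ for the spectral, Frobenius and entrywise maximum norms. The $j$th largest singular value is $\sigma_j(A)$, taken to be zero if $j$ exceeds the rank. The $j$th largest eigenvalue is $\varphi_j(A)$, and $e_k$ is the $k$th standard basis vector. The matrix $G$ has independent standard normal entries and is $n\times q$ unless the context requires another size. The letter $C$ denotes a sufficiently large universal constant, and $C_c$ a constant depending only on $c$. All results hold for every minimizer in (2).

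## 2. The Multivariate Square-Root Lasso

### 2.1 Curvature of the Loss

Let $E=UDV^\top$ be a full singular value decomposition, with $U$ and $V$ square orthogonal matrices. Let $J$ be the $n\times q$ matrix with ones on its diagonal and zeros elsewhere. Define
$$Z=UJV^\top,\qquad \mathcal H(R)=\|R\|_*-\langle Z,R\rangle\ge0 .$$
Since $\langle Z,E\rangle=\|E\|_*$, the function $\mathcal H$ is the gap between the nuclear norm and its linearization at $E$. Our analysis rests on two deterministic inequalities, valid for all $n$ and $q$. All proofs are in the Appendix.

**Lemma 1.** *Let $E_0=UD_0V^\top$, where $D_0$ is any $n\times q$ diagonal matrix. For every $A\in\mathbb R^{n\times q}$,*
$$\|A\|_F^2-\operatorname{tr}\{(Z^\top A)^2\}\le4\,\|E_0-A\|\;\mathcal H(E_0-A).$$

The trace term accounts for the directions in which the nuclear norm is flat. The second inequality lets us shrink the large singular values of $E$ before applying the first.

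**Lemma 2.** *For $f:[0,\infty)\to[0,1]$, put $f_j=f(\sigma_j(E))$ and*
$$L=U\operatorname{diag}(f_1,\dots,f_n)U^\top,\qquad W=V\operatorname{diag}(f_1,\dots,f_q)V^\top .$$
*Then $\mathcal H(L^{1/2}RW^{1/2})\le\mathcal H(R)$ for every $R\in\mathbb R^{n\times q}$.*

### 2.2 Relationship to Existing Methods

For $q=1$ and the lasso penalty, (2) is the square-root lasso of Belloni et al. (2011), and Theorem 4 reduces to a bound of their form. The calibrated estimator of Liu et al. (2015) adapts to unequal variances. With the lasso penalty, it treats each response separately.

When $E$ has exactly low rank, (2) with the lasso penalty is the program of Mardani et al. (2013), who proved exact recovery under incoherence and restricted isometry conditions. Dense noise added to a low-rank term is usually handled with a squared loss and tuning that depends on the noise level (Agarwal et al., 2012), or by estimating the factors (Bing et al., 2022). Corollary 7 shows that (2) needs neither. Moon and Weidner (2018) studied the unpenalized nuclear norm loss in panel regression with a fixed number of coefficients.

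## 3. Statistical Properties

### 3.1 Overview

We use the framework of Negahban et al. (2012). Let $\mathcal M\subseteq\mathcal N$ be nonzero subspaces with $\beta_*\in\mathcal M$. We assume throughout that $g$ is decomposable, meaning that $g(A+B)=g(A)+g(B)$ for $A\in\mathcal M$ and $B\in\mathcal N^\perp$. Let $\tilde g$ be the dual norm, and let $\Psi$ satisfy $g(A)\le\Psi\|A\|_F$ on $\mathcal N$. The standard cases are as follows.

- **M1.** Lasso penalty, $\beta_*$ with support $\mathcal S$, and $\Psi=\sqrt{|\mathcal S|}$.
- **M2.** Group lasso penalty, $\beta_*$ with nonzero rows $\mathcal G$, and $\Psi=\sqrt{|\mathcal G|}$.
- **M3.** Nuclear norm penalty, $\beta_*$ of rank $r$, and $\Psi=\sqrt{2r}$.

Fix $c>1$ and put $\check c=(c+1)/(c-1)$. With subscripts denoting orthogonal projections, define
$$\mathcal C=\{\Delta\ne0:g(\Delta_{\mathcal N^\perp})\le\check c\,g(\Delta_{\mathcal N})\},\qquad \kappa=\inf_{\Delta\in\mathcal C}\frac{\|X\Delta\|_F}{\sqrt n\|\Delta\|_F},$$
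and the event $\mathcal A_c=\{\lambda\ge c\,\tilde g(X^\top Z)/\sqrt n\}$. Thus $\kappa$ is the usual restricted eigenvalue (Bickel et al., 2009), and $\mathcal A_c$ is the event used by Molstad (2022).

We always assume C1 below, and we assume A1 where stated.

- **C1.** Every column of $X$ has Euclidean norm $\sqrt n$.
- **A1.** For every orthogonal $O$, the matrices $OE$ and $E$ have the same law.

Assumption A1 holds for independent $N_q(0,\Sigma_*)$ rows, with any positive semidefinite $\Sigma_*$. Under A1, multiplying $E$ on the left by an independent Haar matrix leaves its law unchanged. We therefore take $U$ to be Haar distributed and independent of $(D,V)$.

In our notation, the bounds of Molstad (2022) have the denominators
$$\phi=\inf_{\Delta\in\mathcal C}\frac{\mathcal H(E-X\Delta)}{\sqrt n\|\Delta\|_F^2},\qquad \nu=\inf_{\substack{\Delta\in\mathcal C\\S^\top S=I_q}}\frac{\|S^\top X\Delta-(X\Delta)^\top S\|_F^2+4\|(I-SS^\top)X\Delta\|_F^2}{4n\|\Delta\|_F^2}.$$
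His Assumptions A3 and A5 require them to be positive. As stated, these assumptions cannot be met.

**Proposition 3.** *If $q\le n$, then $\phi=\nu=0$ for every $X$ and $E$.*

### 3.2 Pivotal Estimation

Call $g$ a *product norm* if its unit ball is the convex hull of $\{\pm uv^\top:u\in\mathcal U,\ v\in\mathcal V\}$ for compact sets $\mathcal U$ and $\mathcal V$. The penalties in M1–M3 are product norms, with each set being a standard basis or a unit sphere. Our first bound is deterministic.

**Theorem 4.** *Let $g$ be a product norm, and suppose that*
$$\check c\,\lambda\Psi\le\kappa/9. \tag{3}$$
*Then, for all $n$ and $q$, on the event $\mathcal A_c$,*
$$\|\hat\beta-\beta_*\|_F\le\frac{8\,\check c\,\Psi\lambda}{\kappa^2}\cdot\frac{\|E\|}{\sqrt n}.$$

This is the conclusion of Molstad's Theorem 3, on the same event, with $\phi$ replaced by the positive quantity $\sqrt n\kappa^2/(8\|E\|)$.

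For $\alpha\in(0,1)$, let $\lambda_\alpha=K\{2\log(2N/\alpha)/n\}^{1/2}$, where
$$(K,N)=(1,\ pq),\qquad(2,\ 9^qp),\qquad(2\|X\|/\sqrt n,\ 9^{p+q})$$
under M1, M2 and M3, respectively.

**Corollary 5.** *Assume A1 and one of M1–M3, and let $\lambda=c\lambda_\alpha$. Then $P(\mathcal A_c)\ge1-\alpha$. If also the rows of $E$ are independent $N_q(0,\Sigma_*)$, $q\le n$, and (3) holds, then with probability at least $1-\alpha-e^{-n/2}$,*
$$\|\hat\beta-\beta_*\|_F\le24\,c\check c\,\varphi_1^{1/2}(\Sigma_*)\,\Psi\lambda_\alpha/\kappa^2 .$$

For fixed $\alpha$, the factor $\Psi\lambda_\alpha$ has the respective orders
$$\sqrt{\frac{|\mathcal S|\log(pq)}n},\qquad\sqrt{\frac{|\mathcal G|(q+\log p)}n},\qquad\frac{\|X\|}{\sqrt n}\sqrt{\frac{r(p+q)}n}.$$
These are the rates in Molstad's Corollary 6, now in finite samples and under conditions that can be satisfied.

### 3.3 Implicit Covariance Estimation

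Theorem 4 pays for the strongest direction of the noise. Our main result shows that this can be avoided. Call $T\in\mathbb R^{q\times q}$ a *filter* if $\|T\|\le1$, and define
$$\tau_T=\frac{\max\{\|ET\|,\ \sigma_{\lfloor n/2\rfloor+1}(E)\}}{\sqrt n},\qquad\kappa_T=\inf_{\Delta\in\mathcal C}\frac{\|X\Delta T\|_F}{\sqrt n\|\Delta\|_F},\qquad\Gamma_T=\sup_{\Delta\in\mathcal C}\frac{\sqrt n\,g(\Delta)}{\|X\Delta T\|_F}.$$
These are the noise level, restricted eigenvalue and compatibility constant after filtering. The definition of $\mathcal C$ gives $\Gamma_T\le2\check c\Psi/\kappa_T$. Let $\bar\lambda=\mathbb E\,\tilde g(X^\top G)/n$. Under M1–M3, $\bar\lambda\le\lambda_\alpha$, as shown in the proof of Corollary 5.

**Theorem 6.** *Assume A1, and let $g$ be any decomposable norm. Let $T$ be any nonrandom filter with $(\lambda+\bar\lambda)\Gamma_T\le1/C$. Then, for all $n$ and $q$, with probability at least $P(\mathcal A_c)-Ce^{-n/C}$,*
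$$\frac{\|X(\hat\beta-\beta_*)T\|_F}{\sqrt n}\le128\,\tau_T\lambda\Gamma_T,\qquad g(\hat\beta-\beta_*)\le128\,\tau_T\lambda\Gamma_T^2,$$
*and, if $\kappa_T>0$,*
$$\|\hat\beta-\beta_*\|_F\le256\,\check c\,\tau_T\Psi\lambda/\kappa_T^2. \tag{4}$$

The choice $T=I_q$ extends Theorem 4 to all decomposable penalties. But $T$ appears only in the analysis, so it may depend on $\Sigma_*$.

For example, take normal errors with precision matrix $\Omega_*$, let $q\le n/2$, and set $T=\Omega_*^{1/2}/\|\Omega_*\|^{1/2}$. With high probability, (4) is then of order $\|\Omega_*\|^{1/2}\Psi\lambda/\kappa_\Omega^2$, where $\kappa_\Omega$ is the restricted eigenvalue of $\Delta\mapsto X\Delta\Omega_*^{1/2}$. This is the curvature of the likelihood with $\Omega_*$ *known*.

We now specialize to factor models.

- **A2.** The rows of $E$ are independent $N_q(0,\Sigma_*)$. For an orthogonal projection $\Pi$ of rank at most $n/2$, put $\Pi^\perp=I-\Pi$, $\mu=\max_k\Pi_{kk}$ and $\sigma_\perp^2=\|\Pi^\perp\Sigma_*\Pi^\perp\|$.

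If $\Sigma_*=\Lambda\Lambda^\top+\Sigma_0$ and $\Pi$ projects onto the columns of $\Lambda$, then $\sigma_\perp^2\le\|\Sigma_0\|$ whatever the size of $\Lambda$. For $m$ factors with incoherent loadings, $\mu$ is of order $m/q$. The choice $\Pi=0$ is allowed.

Under M1, let $s=|\mathcal S|$, let $d$ be the largest number of nonzero entries in a row of $\beta_*$, and let
$$\kappa_s=\inf\Big\{\frac{\|Xv\|_2}{\sqrt n\|v\|_2}:\ v\neq 0,\ \|v\|_1\le8\check c\sqrt s\,\|v\|_2\Big\}.$$

**Corollary 7.** *Assume M1, A2 and $8\check c\,d\mu\le1$. Suppose that one of the following holds.*

*(a) $q\le16n$ and $\lambda=c\lambda_\alpha$. In this case put $\rho=1$.*

*(b) $q>16n$, $\mu\le n/q$, $\varphi_q(\Sigma_*)\ge\sigma_\perp^2/\rho^2>0$ for some $\rho\ge1$, and $\lambda=7c\rho\sqrt{n/q}\,\lambda_\alpha$.*

*If $n\ge C_c\,\rho^2s\log(2pq/\alpha)/\kappa_s^2$, then with probability at least $1-\alpha-Ce^{-n/C}$,*
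$$\|\hat\beta-\beta_*\|_F\le C_c\,\frac{\rho\,\sigma_\perp}{\kappa_s^2}\,(1+\sqrt{\mu s})\sqrt{\frac{s\log(2pq/\alpha)}n}.$$

Neither the bound nor the tuning depends on the strength of the factors. In case (a) the tuning is fully pivotal, and $\sigma_\perp=0$ gives exact recovery. In case (b) the tuning needs only the scale-free bound $\rho$.

With $\Pi=0$, the corollary gives the usual lasso rate for every ratio $q/n$ when the eigenvalues of $\Sigma_*$ are bounded above and below. This removes the restriction $q\le n$ of Molstad (2022) without modifying the estimator.

### 3.4 Optimality

We first compare Corollary 7 with what other estimators can achieve.

**Proposition 8.** *Let the rows of $E$ be independent $N_q(0,\Sigma_*)$, with $\Sigma_*$ known and positive definite. Put $\sigma_0^2=\varphi_q(\Sigma_*)$, and suppose $M=q\lfloor p/s\rfloor\ge4$. For every estimator $\tilde\beta$, there is a $\beta_*$ with $s$ nonzero entries, at most one per row, such that*
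$$P\Big(\|\tilde\beta-\beta_*\|_F^2\ge\frac{\sigma_0^2\,s\log M}{64n}\Big)\ge\frac17 .$$
*If $s\le\min(q,p/4)$ and each column of $\tilde\beta$ depends only on $X$ and the same column of $Y$, the conclusion holds with $\sigma_0^2=\min_k\Sigma_{*kk}$ and $M=\lfloor p/s\rfloor$.*

Thus Corollary 7 is minimax optimal when $s\le\sqrt p$, $\alpha$ is fixed, and $\kappa_s^{-1}$, $\mu s$, $\rho$ and $\sigma_\perp^2/\varphi_q(\Sigma_*)$ are bounded.

For instance, let $\Sigma_*=(1-\xi)I+\xi\mathbf 1\mathbf 1^\top$ with $0\le\xi<1$, the compound symmetry model of Molstad's simulations. We may take $\mu=1/q$, $\sigma_\perp^2=1-\xi$ and $\rho=1$. For $s\le q$, Corollary 7 gives a squared error of order
$$(1-\xi)\,s\log(pq)/n .$$
The lasso and the calibrated estimator, with any nonrandom tuning, have worst-case squared error at least of order $s\log(p/s)/n$. The gain is unbounded as $\xi\to1$. By contrast, a bound based on $\varphi_1(\Sigma_*)$ grows like $\xi q$.

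Next, we show that (3) reflects a real limit of the estimator.

**Proposition 9.** *Let $X$ be any design satisfying C1. Suppose that one of the following holds.*

*(i) Under M1, $\mathcal S$ is a Cartesian product of a set of rows and a set of columns, and $\lambda\sqrt{|\mathcal S|}>1$.*

*(ii) Under M2, $\lambda\sqrt{|\mathcal G|}>1$.*

*(iii) Under M3, $r=1$ and $\lambda>\sigma_p(X)/\sqrt n$.*

*Then there is a matrix $\beta_0$ with the given support or rank such that, for $\beta_*=t\beta_0$ and every $E$, we have $\|\hat\beta-\beta_*\|_F\to\infty$ as $t\to\infty$.*

When $\kappa$ is bounded below, (3) is therefore sharp up to a constant under M1 and M2. The proposition also explains why only the lasso penalty is treated for $q\ge n$. In that case $ZZ^\top=I_n$, so $\mathcal A_c$ forces the inequality in (ii) or (iii) for the other two penalties.

Finally, (3) can be relaxed in two situations.

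**Proposition 10.** *(i) Under M3, let $\kappa_0=\sigma_p(X)/\sqrt n$ and suppose $\lambda<\kappa_0$. On $\mathcal A_c$,*
$$\|\hat\beta-\beta_*\|_F\le\frac{8\sqrt{2r}\,\lambda}{\kappa_0^2(1-\lambda^2/\kappa_0^2)^{3/2}}\cdot\frac{\|E\|}{\sqrt n}.$$
*(ii) Under M2 and A1, suppose $q\le n/2$ and $n\ge C_c|\mathcal G|\log p/\kappa^2$. With probability at least $P(\mathcal A_c)-Ce^{-n/C}$,*
$$\|\hat\beta-\beta_*\|_F\le\frac{128\sqrt{|\mathcal G|}\,\lambda}{\kappa^2}\cdot\frac{\|Y\|}{\sqrt n}.$$

By (i) and Proposition 9, $\lambda=\kappa_0$ is the exact threshold for the nuclear norm penalty. For well-conditioned designs this requires $n\gtrsim p+q$, in place of $r(p+q)=o(n)$. By (ii), the group lasso rate persists when $|\mathcal G|q\gg n$, provided $\|X\beta_*\|\lesssim\|E\|$.

## 4. Discussion

The nuclear norm loss has enough curvature under the design condition used for least squares, and it provably exploits dependence among the errors. Several questions remain. Proposition 9(i) concerns rectangular supports, and our Frobenius norm bounds do not cover dispersed supports with $|\mathcal S|\gg n$. We do not know whether the factor $1+\sqrt{\mu s}$ in Corollary 7 is necessary, or whether $\rho$ can be removed from the tuning in case (b). We have not addressed support recovery or optimized the constants.

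## Appendix A. Proofs

### A.1 Notation and Preliminaries

Except in the proofs of Lemmas 1 and 2 and Proposition 3, we write $\Delta=\hat\beta-\beta_*$, $A=X\Delta$ and $R=E-A$. In proving upper bounds we may assume $\Delta\ne0$. We use the following published facts.

**F1** (Ball, 1997, Lemma 2.2). A coordinate $\zeta$ of a uniform unit vector in $\mathbb R^n$ satisfies $P(|\zeta|\ge x)\le2e^{-nx^2/2}$.

**F2** (Davidson and Szarek, 2001, Theorems II.6 and II.13). Each of the following events has probability at most $e^{-x^2/2}$: $\|Ge_1\|_2>\sqrt n+x$; $\|G\|>\sqrt n+\sqrt q+x$; and, for $q\ge n$, $\sigma_n(G)<\sqrt q-\sqrt n-x$.

**F3** (Meckes, 2019, Theorem 5.17). Let $U$ be uniform on either connected component of the orthogonal group $O(n)$. If $h$ is $\ell$-Lipschitz in the Frobenius norm, then $P\{h(U)\ge\mathbb Eh(U)+x\}\le e^{-(n-2)x^2/(24\ell^2)}$.

**F4** (Talagrand's comparison inequality; Vershynin, 2018, Corollary 8.6.3). If a centered process satisfies $\|\xi_B-\xi_{B'}\|_{\psi_2}\le\ell\|B-B'\|_F$ on a set $\mathcal B$, then $\mathbb E\sup_{\mathcal B}\xi_B\le C\ell\,w(\mathcal B)$, where $w(\mathcal B)=\mathbb E\sup_{B\in\mathcal B}\langle G,B\rangle$.

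We also use Minkowski's inequality in the form
$$\Big(\sum_k\|B_{\cdot k}\|_1^2\Big)^{1/2}\le\|B\|_{1,2}. \tag{5}$$

### A.2 Preliminary Lemmas

The following lemmas are proved in Section A.6.

**Lemma 11.** *On $\mathcal A_c$, we have $\Delta\in\mathcal C$ and*
$$\frac{\mathcal H(R)}{\sqrt n}\le\frac{c+1}c\,\lambda\min\{g(\Delta),\ \Psi\|\Delta\|_F\}.$$

**Lemma 12.** *If $g$ is a product norm, then $|\operatorname{tr}\{(B^\top B')^2\}|\le\tilde g(B)^2g(B')^2$ for all $B,B'\in\mathbb R^{p\times q}$.*

**Lemma 13.** *Let $U$ be Haar distributed on $O(n)$. Let $\mathcal Q$ be a quadratic form on $\mathbb R^{n\times k}$ with $|\mathcal Q(B)|\le2\|B\|_F^2$, and let $\mathcal B$ be a set of matrices of unit Frobenius norm. With probability at least $1-Ce^{-n/C}$, for all $B\in\mathcal B$,*
$$\mathcal Q(U^\top B)\ge\mathbb E\mathcal Q(U^\top B)-\frac{Cw(\mathcal B)}{\sqrt n}-\frac1{32}.$$

### A.3 Proofs of Proposition 3, Theorem 4 and Corollary 5

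**Proof of Proposition 3.** Fix $\Delta\in\mathcal C$. For $t>0$ we have $t\Delta\in\mathcal C$ and $0\le\mathcal H(E-tX\Delta)\le2t\|X\Delta\|_*$. Dividing by $t^2$ and letting $t\to\infty$ gives $\phi=0$.

Next, take a polar decomposition $X\Delta=SH$, with $S^\top S=I_q$ and $H$ symmetric. Both terms in the numerator of $\nu$ vanish for this $S$. ∎

**Proof of Theorem 4.** Put $a=\|A\|_F/\sqrt n$ and $\theta=\check c\lambda\Psi/\kappa\le1/9$. Lemma 11 gives
$$\|\Delta\|_F\le\frac a\kappa,\qquad\frac{\mathcal H(R)}{\sqrt n}\le\theta a,\qquad g(\Delta)\le(1+\check c)\,g(\Delta_{\mathcal N})\le\frac{2c}{c-1}\cdot\frac{\Psi a}\kappa .$$
By Lemma 12 with $B=X^\top Z$ and $B'=\Delta$,
$$\frac1n\big|\operatorname{tr}\{(Z^\top A)^2\}\big|\le\Big\{\frac\lambda c\,g(\Delta)\Big\}^2\le\theta^2a^2 .$$
Apply Lemma 1 with $E_0=E$, and use $\|R\|\le\|E\|+\sqrt n\,a$. This gives
$$(1-\theta^2)a^2\le4\theta a\,(\|E\|/\sqrt n+a).$$
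Since $1-\theta^2-4\theta\ge1/2$, we obtain $a\le8\theta\|E\|/\sqrt n$. Dividing by $\kappa$ completes the proof. ∎

**Proof of Corollary 5.** Condition on $(D,V)$. For fixed unit vectors $u$ and $v$, the variable $u^\top X^\top Zv$ has the law of $\|Xu\|_2\|Zv\|_2\,\zeta$, with $\zeta$ as in F1. Here $\|Zv\|_2=\|JV^\top v\|_2\le1$ does not depend on $U$.

The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. Replacing each sphere in the dual norm by such a net loses at most a factor of 2 in total. Hence $\tilde g(X^\top Z)/\sqrt n$ is at most the maximum of $N$ variables, each stochastically dominated by $K|\zeta|$. By F1 and a union bound, $P(\mathcal A_c)\ge1-\alpha$.

The same nets and the Gaussian maximal inequality give $\bar\lambda\le K\{2\log(2N)/n\}^{1/2}\le\lambda_\alpha$.

For normal rows, $E$ has the law of $G\Sigma_*^{1/2}$. By F2, $\|E\|\le3\sqrt n\,\varphi_1^{1/2}(\Sigma_*)$ with probability at least $1-e^{-n/2}$. Now apply Theorem 4. ∎

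### A.4 Proofs of Theorem 6 and Corollary 7

**Proof of Theorem 6.** We may assume $n\ge32$, since otherwise the probability bound is trivial for large $C$. Condition on $(D,V)$. This fixes $t=\sqrt n\,\tau_T$, because $\|ET\|=\|DV^\top T\|$.

*Step 1: choice of weights.* Define $L$ and $W$ as in Lemma 2, with $f(x)=t^2/(t^2+x^2)$ if $t>0$ and $f(x)=\mathbf 1(x=0)$ if $t=0$. Put $F=\operatorname{diag}(f_1,\dots,f_n)$ and $E_0=L^{1/2}EW^{1/2}$. Then $E_0$ has the form required in Lemma 1, and
$$\|E_0\|\le t/2,\qquad\operatorname{tr}F\ge n/4,\qquad TT^\top\preceq2W. \tag{6}$$
The first bound holds because $xf(x)\le t/2$. The second holds because $f_j\ge1/2$ for $j>\lfloor n/2\rfloor$.

For the third, suppose first that $t>0$. Then $W^{-1}=I+E^\top E/t^2$, so $T^\top W^{-1}T\preceq2I$. Thus $\|W^{-1/2}T\|^2\le2$, which is the claim. If $t=0$, then $W$ is the projection onto $\ker E$, and this kernel contains the range of $T$.

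*Step 2: curvature on the cone.* Let
$$\mathcal B=\{X\Theta W^{1/2}/\|X\Theta W^{1/2}\|_F:\Theta\in\mathcal C\}.$$
By (6),
$$g(\Theta)\le\sqrt2\,\Gamma_T\|X\Theta W^{1/2}\|_F/\sqrt n\qquad\text{for }\Theta\in\mathcal C. \tag{7}$$
If $G'$ is an independent copy of $G$, then $G$ has the law of $GW^{1/2}+G'(I-W)^{1/2}$. Jensen's inequality therefore gives $\mathbb E\tilde g(X^\top GW^{1/2})\le n\bar\lambda$. With (7), this yields $w(\mathcal B)\le\sqrt{2n}\,\bar\lambda\Gamma_T$.

Set $S=VJ^\top F^{1/2}$, so that $\|S\|\le1$, and define
$$\mathcal Q(B)=\|F^{1/2}B\|_F^2-\operatorname{tr}\{(SB)^2\}.$$
Then $|\mathcal Q(B)|\le2\|B\|_F^2$ and
$$\mathcal Q(U^\top B)=\|L^{1/2}B\|_F^2-\operatorname{tr}\{(Z^\top L^{1/2}B)^2\}.$$
Since $\mathbb E(U_{ij}U_{kl})=\delta_{ik}\delta_{jl}/n$, every $B\in\mathcal B$ satisfies
$$\mathbb E\mathcal Q(U^\top B)=\frac{\operatorname{tr}F-\|BS\|_F^2}n\ge\frac14-\frac1{32}.$$
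By the hypothesis on $\bar\lambda\Gamma_T$, the width term in Lemma 13 is at most $1/16$. Hence, with probability at least $1-Ce^{-n/C}$,
$$\mathcal Q(U^\top B)\ge1/8\qquad\text{for all }B\in\mathcal B. \tag{8}$$
This probability bound does not depend on $(D,V)$, so it also holds unconditionally.

*Step 3: conclusion.* Suppose that (8) and $\mathcal A_c$ hold, so $\Delta\in\mathcal C$. Put $a=\|AW^{1/2}\|_F/\sqrt n$ and $A_0=L^{1/2}AW^{1/2}$. Then $E_0-A_0=L^{1/2}RW^{1/2}$. By (8) and Lemmas 1 and 2, followed by (6), (7) and Lemma 11,
$$\frac{a^2}8\le\frac4n\|E_0-A_0\|\,\mathcal H(R)\le4\Big(\frac{\tau_T}2+a\Big)\,2\sqrt2\,\lambda\Gamma_T\,a .$$
By hypothesis, $64\sqrt2\,\lambda\Gamma_T\le1/2$, so $a\le64\sqrt2\,\tau_T\lambda\Gamma_T$. By (6), $\|AT\|_F/\sqrt n\le\sqrt2\,a$, which proves the first bound. The other two follow from the definitions of $\Gamma_T$ and $\kappa_T$, together with $\Gamma_T\le2\check c\Psi/\kappa_T$. ∎

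**Proof of Corollary 7.** We apply Theorem 6 with $T=\Pi^\perp$.

*Compatibility.* By the definition of $\kappa_s$, every $v\in\mathbb R^p$ satisfies
$$\|v\|_2\le\frac{\|Xv\|_2}{\sqrt n\,\kappa_s}+\frac{\|v\|_1}{8\check c\sqrt s}.$$
Let $\Theta\in\mathcal C$ and $b=\|X\Theta T\|_F/\sqrt n$. Apply this inequality to the columns of $\Theta T$. Using (5) and $\|\Theta T\|_{1,2}\le\|\Theta\|_1$, we get
$$\|\Theta T\|_F\le\frac b{\kappa_s}+\frac{\|\Theta\|_1}{8\check c\sqrt s}. \tag{9}$$
Since $\|\Pi\|_\infty\le\mu$, we also have $\sum_{(j,k)\in\mathcal S}|(\Theta\Pi)_{jk}|\le d\mu\|\Theta\|_1$. Therefore
$$\|\Theta\|_1\le2\check c\sum_{(j,k)\in\mathcal S}|\Theta_{jk}|\le2\check c\big(\sqrt s\|\Theta T\|_F+d\mu\|\Theta\|_1\big)\le\frac{2\check c\sqrt s\,b}{\kappa_s}+\frac{\|\Theta\|_1}2 .$$
Thus $\Gamma_T\le4\check c\sqrt s/\kappa_s$. In both cases $\lambda+\bar\lambda\le3c\rho\lambda_\alpha$, so the condition on $n$ implies the hypothesis of Theorem 6.

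*Noise level.* The matrix $E\Pi$ has rank at most $\lfloor n/2\rfloor$, so $\sigma_{\lfloor n/2\rfloor+1}(E)\le\|ET\|$. By F2, $\tau_T\le\sigma_\perp(2+\sqrt{q/n})$ with probability at least $1-e^{-n/2}$. In both cases this gives $\tau_T\lambda\le11c\rho\sigma_\perp\lambda_\alpha$.

*Tuning.* In case (a), $P(\mathcal A_c)\ge1-\alpha$ by Corollary 5. In case (b), $Z=(EE^\top)^{-1/2}E$ almost surely. The condition on $n$ implies $\log q\le n$, because $\kappa_s\le1$. By F2, with probability at least $1-2e^{-n/2}$,
$$\sigma_n(E)\ge\frac{\sigma_\perp\sqrt q}{2\rho},\qquad\max_k\|ETe_k\|_2\le3\sigma_\perp\sqrt n .$$
On this event, which depends only on $(D,V)$,
$$\|Ze_k\|_2\le\|\Pi e_k\|_2+\frac{\|ETe_k\|_2}{\sigma_n(E)}\le7\rho\sqrt{n/q}\qquad\text{for all }k.$$
The conditional union bound in the proof of Corollary 5 now gives $P(\mathcal A_c)\ge1-\alpha-2e^{-n/2}$.

*Conclusion.* Theorem 6 and (9) give $\|\Delta\|_1\le C_c\tau_T\lambda s/\kappa_s^2$ and $\|\Delta T\|_F\le C_c\tau_T\lambda\sqrt s/\kappa_s^2$. Finally,
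$$\|\Delta\Pi\|_F\le\sum_{j,k}|\Delta_{jk}|\,\|\Pi e_k\|_2\le\sqrt\mu\,\|\Delta\|_1 .$$
Adding the bounds for $\Delta T$ and $\Delta\Pi$ completes the proof. ∎

### A.5 Proofs of Propositions 8–10

**Proof of Proposition 8.** This is a standard application of Fano's inequality. Form $s$ disjoint blocks, each consisting of $\lfloor p/s\rfloor$ full rows and hence $M$ entries. Independently in each block, set one uniformly chosen entry of $\beta_*$ to $h=\sigma_0\{\log M/(2n)\}^{1/2}$. All other entries are zero.

Fix all blocks but one. The Kullback–Leibler divergence from each of its $M$ alternatives to the model in which that block is empty is at most $nh^2/(2\sigma_0^2)=(\log M)/4$. By Fano's inequality, any guess of the position is wrong with probability at least $3/4-\log2/\log M\ge1/4$.

In each block, guess the position of the largest entry of $\tilde\beta$. A wrong guess forces an error of at least $h/2$ in some entry of that block. The number of wrong guesses is at most $s$ and has mean at least $s/4$, so it is at least $s/8$ with probability at least $1/7$. On that event the squared error is at least $sh^2/32$. Since this holds on average over $\beta_*$, it holds for some $\beta_*$.

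For the second claim, restrict the $i$th block to column $i$. The $i$th guess then depends only on $Y_{\cdot i}$, for which the divergence is $nh^2/(2\Sigma_{*ii})$. The rest of the argument is unchanged. ∎

**Proof of Proposition 9.** Comparing the objective at $\hat\beta$ and at zero gives $\lambda g(\hat\beta)\le\|Y\|_*/\sqrt n$. Hence
$$g(\Delta)\ge t\Big\{g(\beta_0)-\frac{\|X\beta_0\|_*}{\sqrt n\lambda}\Big\}-\frac{\|E\|_*}{\sqrt n\lambda}.$$
It suffices to find $\beta_0=uv^\top$ for which the term in braces is positive. Note that $\|X\beta_0\|_*=\|Xu\|_2\|v\|_2$.

For any set $\mathcal I$ of rows, averaging over random signs shows that some sign vector $u$ with support $\mathcal I$ has $\|Xu\|_2^2\le n|\mathcal I|$. In (i), where $\mathcal S=\mathcal I\times\mathcal K$, take this $u$ and let $v$ be the indicator of $\mathcal K$. Then $g(\beta_0)=|\mathcal S|$ and $\|X\beta_0\|_*\le\sqrt{n|\mathcal S|}$. In (ii), take $\mathcal I=\mathcal G$ and any unit vector $v$. The same relations hold with $\mathcal G$ in place of $\mathcal S$. In (iii), take unit vectors $u$ and $v$ with $\|Xu\|_2=\sigma_p(X)$. ∎

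**Proof of Proposition 10.** By optimality, there is a subgradient $\hat Z$ of the nuclear norm at $R$ with $X^\top\hat Z\in\sqrt n\lambda\,\partial g(\hat\beta)$. In each part we first bound $\|R\|$, and for this we may assume $R\ne0$. Let $(z,v)$ be a leading pair of unit singular vectors of $R$. Then $Rv=\|R\|z$ and $\hat Zv=z$.

(i) Put $\theta=\lambda/\kappa_0$, and let $P_X$ project onto the columns of $X$. Since $\|X^\top\hat Z\|\le\sqrt n\lambda$, we have $\|P_Xz\|_2\le\|X^\top z\|_2/\sigma_p(X)\le\theta$. Also $(I-P_X)Rv=(I-P_X)Ev$. Hence $\|R\|\le\|E\|/\sqrt{1-\theta^2}$.

On $\mathcal A_c$,
$$|\operatorname{tr}\{(Z^\top A)^2\}|\le\|Z^\top X\|^2\|\Delta\|_F^2\le\theta^2\|A\|_F^2 .$$
Lemmas 1 and 11 now give
$$(1-\theta^2)\kappa_0^2\|\Delta\|_F^2\le8\sqrt{2r}\,\lambda\|\Delta\|_F\|R\|/\sqrt n,$$
which proves (i).

(ii) We have
$$\hat Z^\top X\hat\beta=\sqrt n\lambda\sum_{j:\hat\beta_{j\cdot}\ne0}\frac{\hat\beta_{j\cdot}\hat\beta_{j\cdot}^\top}{\|\hat\beta_{j\cdot}\|_2}\succeq0,$$
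where rows are written as column vectors. Hence $\|R\|=z^\top Yv-v^\top\hat Z^\top X\hat\beta v\le\|Y\|$.

Let $P$ project onto the last $\lceil n/2\rceil$ columns of $U$. Since $q\le n/2$, we have $PZ=0$, so
$$\|A\|_F^2-\operatorname{tr}\{(Z^\top A)^2\}\ge\|A\|_F^2-\|Z^\top A\|_F^2\ge\|PA\|_F^2 .$$
Apply Lemma 13 with $k=1$, with $\mathcal Q$ the sum of squares of the last $\lceil n/2\rceil$ coordinates, and with
$$\mathcal B=\{Xu/\|Xu\|_2:\ u\ne0,\ \|Xu\|_2\ge C_1\sqrt{\log p}\,\|u\|_1\}.$$
The mean of $\mathcal Q$ is at least $1/2$, and $w(\mathcal B)\le2\sqrt n/C_1$. For a large universal $C_1$, we get $\|Px\|_2\ge1/2$ on $\mathcal B$ with probability at least $1-Ce^{-n/C}$. On this event,
$$\|Xu\|_2\le2\|PXu\|_2+C_1\sqrt{\log p}\,\|u\|_1\qquad\text{for all }u .$$
By (5), $\|A\|_F\le2\|PA\|_F+C_1\sqrt{\log p}\,\|\Delta\|_{1,2}$. On $\mathcal A_c$, we have $\|\Delta\|_{1,2}\le2\check c\sqrt{|\mathcal G|}\,\|A\|_F/(\sqrt n\kappa)$, so the condition on $n$ gives $\|A\|_F\le4\|PA\|_F$. Lemmas 1 and 11 then yield
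$$\kappa^2\|\Delta\|_F^2/16\le8\sqrt{|\mathcal G|}\,\lambda\|\Delta\|_F\|Y\|/\sqrt n,$$
which proves (ii). ∎

### A.6 Proofs of Lemmas

**Proof of Lemma 1.** The statement is invariant under transposition, so assume $q\le n$. Then $Z^\top Z=I_q$. Write $R=E_0-A=QH$, with $Q^\top Q=I_q$ and $H=(R^\top R)^{1/2}$. As in the orthogonal Procrustes problem,
$$\|(Z-Q)H^{1/2}\|_F^2=2\operatorname{tr}H-2\operatorname{tr}(Z^\top QH)=2\mathcal H(R).$$
Let $B=(Z-Q)HQ^\top$, so that $\|B\|_F^2\le2\|R\|\mathcal H(R)$. Because $E_0Z^\top$ is symmetric,
$$AZ^\top-ZA^\top=ZR^\top-RZ^\top=B-B^\top .$$
The squared Frobenius norm of the left side is $2\|A\|_F^2-2\operatorname{tr}\{(Z^\top A)^2\}$. That of the right side is at most $4\|B\|_F^2\le8\|R\|\mathcal H(R)$. ∎

**Proof of Lemma 2.** We use a weighted form of the pinching argument for unitarily invariant norms (Bhatia, 1997). Given $Q$ with $\|Q\|\le1$, let
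$$Q'=\begin{pmatrix}L^{1/2}&(I-L)^{1/2}\end{pmatrix}\begin{pmatrix}Q&0\\0&Z\end{pmatrix}\begin{pmatrix}W^{1/2}\\(I-W)^{1/2}\end{pmatrix}.$$
Each factor has spectral norm at most one, so $\|Q'\|\le1$. Working in the bases $U$ and $V$ shows that
$$Z=L^{1/2}ZW^{1/2}+(I-L)^{1/2}Z(I-W)^{1/2}.$$
Consequently,
$$\mathcal H(R)\ge\langle Q'-Z,R\rangle=\langle Q-Z,\ L^{1/2}RW^{1/2}\rangle .$$
Taking the supremum over $Q$ proves the claim. ∎

**Proof of Lemma 11.** This is the cone argument of Negahban et al. (2012). Since $\mathcal H(R)=\|R\|_*-\|E\|_*+\langle X^\top Z,\Delta\rangle$, optimality gives, on $\mathcal A_c$,
$$\frac{\mathcal H(R)}{\sqrt n}\le\frac\lambda c\,g(\Delta)+\lambda\{g(\beta_*)-g(\hat\beta)\}.$$
The term in braces is at most $g(\Delta)$, which gives the first bound. By decomposability, it is also at most $g(\Delta_{\mathcal N})-g(\Delta_{\mathcal N^\perp})$. Thus
$$0\le\frac{\mathcal H(R)}{\sqrt n}\le\frac{c+1}c\,\lambda g(\Delta_{\mathcal N})-\frac{c-1}c\,\lambda g(\Delta_{\mathcal N^\perp}).$$
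This gives $\Delta\in\mathcal C$ and the second bound. ∎

**Proof of Lemma 12.** Write $B'=\sum_ia_iu_iv_i^\top$, with $u_i\in\mathcal U$, $v_i\in\mathcal V$ and $\sum_i|a_i|\le g(B')$. Then
$$\operatorname{tr}\{(B^\top B')^2\}=\sum_{i,j}a_ia_j\,(u_j^\top Bv_i)(u_i^\top Bv_j).$$
Every mixed product $u_jv_i^\top$ lies in the unit ball of $g$, so $|u_j^\top Bv_i|\le\tilde g(B)$. ∎

**Proof of Lemma 13.** We follow the route used by Liaw et al. (2017) for matrix deviation inequalities. We may assume $n\ge3$. Condition on $\det U$. By Schur orthogonality, $\mathbb E(U_{ij}U_{kl}\mid\det U)=\delta_{ik}\delta_{jl}/n$. Hence
$$\xi_B=\mathbb E\mathcal Q(U^\top B)-\mathcal Q(U^\top B)$$
remains centered after conditioning.

The symmetric bilinear form $\mathcal Q(\cdot,\cdot)$ associated with $\mathcal Q$ has norm at most 2. Therefore, for $B,B'\in\mathcal B$,
$$\mathcal Q(U^\top B)-\mathcal Q(U^\top B')=\mathcal Q\big(U^\top(B-B'),\ U^\top(B+B')\big)$$
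is $8\|B-B'\|_F$-Lipschitz in $U$. By F3, $\|\xi_B-\xi_{B'}\|_{\psi_2}\le C\|B-B'\|_F/\sqrt n$. By F4, $\mathbb E\sup_{\mathcal B}\xi_B\le Cw(\mathcal B)/\sqrt n$. The supremum is 4-Lipschitz in $U$, so F3 with $x=1/32$ completes the proof. ∎
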